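# The Least Number of Multipliers in Convex Duality Schemes for Nonconvex Extremum Problems with Variable Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract** We study dual attainment for nonconvex extremum problems with $m$ inequality constraints whose perturbation function has a quadratic minorant. We consider the duality schemes that, subject to mild topological assumptions, keep two features of the classical one: the dual is a finite-dimensional convex program, and the right-hand side enters only its objective. We construct one scheme with $2m+2$ multipliers that has zero duality gap and a dual solution for every such problem at almost every feasible right-hand side. No convexity, continuity or constraint qualification is required of the problem. Every scheme with fewer multipliers fails on a set of positive measure, for some problem with a $C^1$ objective and linear constraints. For attainment at every right-hand side where the perturbation function is calm of order $\theta\in(0,1]$, the least number of multipliers is $\lfloor 2m/\theta\rfloor+2$. The optimal schemes are given by regular weak separation functions in the image space.

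**Keywords** Image space analysis · Separation function · Dual attainment · Generalized Lagrange multiplier · Perturbation function · Calmness

## 1 Introduction

The subject of this paper is the existence of dual solutions for nonconvex constrained extremum problems. We ask how many multipliers a convex dual problem must have for its optimal value to be attained and equal to the primal one.

The image space analysis (ISA) of Giannessi [1, 2] expresses optimality as the disjointness of two sets, and builds dual problems from families of functions that separate them. Zhu and Li [3] attached a generalized Lagrange function to an arbitrary family of regular weak separation functions. Under suitable assumptions, they proved that regular separations, generalized multipliers and saddle points correspond to one another. They also proved, in line with [4], that the duality gap vanishes exactly when the perturbation function is lower semicontinuous. These results take the family as given, and leave open how large it must be for a multiplier to exist.

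The classical Lagrangian dual is a convex program in finitely many variables, and the right-hand side $y$ of the constraints enters only its objective. Thus, a single convex set of prices serves all the perturbed problems, which is the basis of sensitivity analysis and of Benders decomposition. For convex problems, this dual also has a solution at almost every feasible $y$. The principal extensions to nonconvex problems each give up one of these properties.

- The price function duals of Gould [5] and Tind and Wolsey [6] have solutions, but are infinite-dimensional.
- Rockafellar's quadratic augmented Lagrangian [7] keeps the classical structure with $m+1$ multipliers. However, it has an exact dual solution only where a paraboloid supports the perturbation function; see also [8].
- Exact penalties and sharp or lower-order Lagrangians give attainment under calmness conditions [9–11]. Peng et al. [12] recently described all solutions of the sharp dual by means of the ISA. Here the inner minimization depends on $y$. One can remove this dependence by treating the vertex of the penalty as a further multiplier, but the dual then ceases to be convex.

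The same conflict occurs in stochastic programming. There, tight cuts for nonconvex value functions are obtained either from binary expansions, whose length grows with the accuracy [13], or from nonlinear cuts [14]. The nearest counting result that we know of concerns minimal Korovkin systems (see [15]), and it corresponds to closing the gap rather than to attainment.

The purpose of this paper is to show that all these properties can be kept together, and to find the exact cost. We call a duality scheme convex if it has the two structural features above and satisfies mild topological assumptions (Definition 2.2). For problems whose perturbation function has a quadratic minorant, we prove the following.

- Attainment with zero gap for every problem at almost every feasible $y$ requires exactly $2m+2$ multipliers (Theorem 3.3).
- Attainment with zero gap wherever the perturbation function is calm of order $\theta\in(0,1]$ requires exactly $\lfloor 2m/\theta\rfloor+2$ multipliers (Theorems 3.1 and 3.2).

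As a consequence, finitely many multipliers suffice at every feasible $y$ for all polynomial problems of a given degree on a given cube. The results concern existence. The inner minimization remains a global optimization problem.

The proofs borrow several ideas. The construction uses a fractal embedding of the kind found by Assouad [16] and, for plane arcs, by Besicovitch and Schoenberg [17]. We reach the optimal dimension by iterating the folding of thin boxes that appears in Guth [18]. The lower bounds combine Minty's parametrization of monotone sets [19] with a borderline Sard-type argument as in [17, 20]. The almost everywhere bound also uses random signs, in the manner of Stein [21].

Section 2 defines convex duality schemes and relates them to the ISA. Section 3 contains the construction, the two lower bounds and their consequences.

## 2 Preliminaries and Convex Duality Schemes in the ISA

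Let $X$ be a nonempty set, and let $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$ be arbitrary, with $m\ge1$. For $y\in\mathbb R^m$, consider

$$(\mathrm P_y)\qquad \min f(x),\quad\text{s.t.}\quad x\in X,\quad g(x)\ge y .$$

Inequalities between vectors are componentwise, $|\cdot|$ is the Euclidean norm, $t_+:=\max\{t,0\}$ and $\mathbf 1:=(1,\dots,1)$. The words "null" and "almost every" refer to Lebesgue measure.

The perturbation function $p(y):=\inf\{f(x)\mid g(x)\ge y\}$ is nondecreasing. We call $y$ *feasible* iff $p(y)<+\infty$. We use the following growth condition from [7], which holds whenever $f$ is bounded below.

**Assumption $\mathcal G$.** There is $C$ such that $p(z)\ge -C(1+|z|^2)$ for all $z\in\mathbb R^m$.

**Definition 2.1** Let $\theta\in(0,1]$. The function $p$ is *$\theta$-calm* at $y$ iff $p(y)$ is finite and, for some $C$, one has $p(z)\ge p(y)-C|z-y|^\theta$ for all $z$ near $y$.

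For $\theta=1$, this is Clarke's calmness [9].

We recall the setting of [3]. Given $\bar x\in X$, the image of $(\mathrm P_y)$ consists of the points $(u,v)=(f(\bar x)-f(x),\,g(x)-y)$, $x\in X$. A function $w:\mathbb R^{1+m}\times\Pi\to\mathbb R$ is a *regular weak separation function* iff

$$\bigcap_{\pi\in\Pi}\{(u,v)\mid w(u,v;\pi)>0\}=\mathcal H:=\{(u,v)\mid u>0,\ v\ge0\}.$$

Assumption $\mathcal A$ of [3] requires that $w(1,0;\pi)=1$ for all $\pi$, and that $\inf_\pi w(u,v;\pi)$ be $u$ for $v\ge0$ and $-\infty$ otherwise. Assumption $\mathcal B$ requires each $w(\cdot,\cdot;\pi)$ to be lower semicontinuous and nondecreasing. Under Assumption $\mathcal A$, the generalized Lagrange function is

$$L_w(x,\pi)=f(\bar x)-w\big(f(\bar x)-f(x),\,g(x)-y;\pi\big).$$

We now single out the schemes that treat all right-hand sides by one convex program.

**Definition 2.2** A *convex duality scheme with $k$ multipliers* consists of a nonempty convex set $\Pi\subset\mathbb R^k$ and functions $a,b:\mathbb R^m\times\Pi\to\mathbb R$ such that:

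(i) $a(z;\cdot)$ is concave and $b(z;\cdot)$ is convex for every $z$;

(ii) $a\le b$, and $b(\cdot;\pi)$ is nondecreasing for every $\pi$;

(iii) $\Pi$ is $\sigma$-compact, $a$ is upper semicontinuous and $b$ is lower semicontinuous.

The associated dual problem is

$$(\mathrm D_y)\qquad \sup_{\pi\in\Pi}d_y(\pi),\qquad d_y(\pi):=a(y;\pi)+\inf_{x\in X}\big[f(x)-b(g(x);\pi)\big].$$

We call $\pi\in\Pi$ a *multiplier vector at $y$* iff $d_y(\pi)=p(y)\in\mathbb R$.

By (i), $d_y$ is concave. By (ii), the weak duality $d_y\le p(y)$ holds. Hence, for finite $p(y)$, a multiplier vector exists exactly when the gap is zero and $(\mathrm D_y)$ has a solution. Condition (iii) will be used only for measurability in Theorem 3.3.

**Lemma 2.1** *Let $p(y)$ be finite and $\delta\ge0$. Then $d_y(\pi)\ge p(y)-\delta$ if and only if*

$$b(z;\pi)-a(y;\pi)\le p(z)-p(y)+\delta,\qquad\forall z\in\mathbb R^m. \tag{1}$$

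*In particular, $\pi$ is a multiplier vector at $y$ if and only if (1) holds with $\delta=0$.*

*Proof* We have $p(g(x))\le f(x)$, and $b(z;\pi)\le b(g(x);\pi)$ whenever $g(x)\ge z$. Therefore, the infimum in $d_y(\pi)$ equals $\inf_z[p(z)-b(z;\pi)]$. □

**Remark 2.1** In the image space of $(\mathrm P_y)$, a scheme acts through the functions

$$w_y(u,v;\pi):=u+b(y+v;\pi)-a(y;\pi),\qquad \pi\in\Pi_y:=\{\pi\in\Pi\mid a(y;\pi)=b(y;\pi)\}. \tag{2}$$

The set $\Pi_y$ is convex. It contains every multiplier vector at $y$, by (1) with $z=y$. Since $\inf_xL_{w_y}(x,\pi)=d_y(\pi)$, the multiplier vectors are the generalized Lagrange multipliers of [3] whenever $w_y$ satisfies the assumptions made there.

**Example 2.1** For a continuous map $\Phi:\mathbb R^m\to\mathbb R^k$, let

$$a(y;\pi):=\langle\pi,\Phi(y)\rangle,\qquad b(v;\pi):=\sup_{s\ge0}\,\langle\pi,\Phi(v-s)\rangle. \tag{3}$$

This is a convex duality scheme on any nonempty, convex and $\sigma$-compact set $\Pi$ where $b$ is finite. The choice $\Phi(y)=y$, $\Pi=\mathbb R^m_+$ gives the classical Lagrangian dual. The choice $\Phi(y)=(y,-|y|^2)$, with $\pi=(\lambda,r)$ and $r>0$, gives

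$$b(y+v;\pi)-a(y;\pi)=\sup_{z\le v}\big[\langle\lambda-2ry,z\rangle-r|z|^2\big].$$

This is the quadratic augmented Lagrangian, whose penalty parameter counts as one of its $m+1$ multipliers.

**Remark 2.2** Both structural features matter for the count. Let Assumption $\mathcal G$ hold, let $p$ be $\theta$-calm at $y$, and put

$$a(v;c,r)=b(v;c,r):=-r\big(|(c-v)_+|^\theta+|(c-v)_+|^2\big).$$

Then (1) holds with $\delta=0$ for $c=y$ and large $r$. So one parameter suffices if the scheme may depend on $y$, and $m+1$ suffice if condition (i) is dropped.

## 3 Dual Attainment and the Least Number of Multipliers

We first construct the schemes, and then prove that no smaller ones exist.

### 3.1 A Duality Scheme Via Folding

The quadratic scheme of Example 2.1 produces the penalties $|z-y|^2$ for all $y$ from one finite-dimensional space of functions. We replace them by $|F(z)-F(y)|^2$, where $F$ strongly expands small distances. The next lemma provides such a map in few dimensions. For $m=1$, it goes back to [16, 17].

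**Lemma 3.1** *Let $d>m$ be an integer and $m/d<\alpha\le1$. Then there is a continuous map $F:\mathbb R^m\to\mathbb R^d$ such that*

$$|F(y)-F(z)|^2\ge|y-z|^{2\alpha}+|y-z|^2,\qquad\forall y,z\in\mathbb R^m. \tag{4}$$

*Proof* *Step 1: folding a strip.* Let $h\ge4$. Join the vertical segments $\{4i\}\times[3-h,h-3]$, $i\in\mathbb Z$, alternately at the top and at the bottom by semicircles of radius 2. Let $\gamma$ be the arc length parametrization of this serpentine curve from left to right, and let $\nu$ be a continuous unit normal. Put

$$S(t,\zeta):=\gamma(t)+\zeta\nu(t).$$

The normal segments with $|\zeta|<2$ are pairwise disjoint, since they fill strips of width 4 and punctured half-discs of radius 4. Hence $S$ is a piecewise smooth homeomorphism of $\mathbb R\times(-2,2)$ onto the open 2-neighbourhood of the curve, and $|\zeta|$ is the distance to the curve. The singular values of its derivative are 1 and either 1 or $1\pm\zeta/2$.

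Restrict $S$ to $\mathbb R\times[-1,1]$. It then takes values in $\mathbb R\times[-h,h]$ and is $\frac32$-Lipschitz. If $|S(P)-S(P')|\le1$, then the segment between these two points stays within distance $\frac32$ of the curve, where the derivative of $S^{-1}$ has norm at most 4. In that case $|P-P'|\le4|S(P)-S(P')|$. Therefore,

$$\tfrac14\min\{|P-P'|,1\}\le|S(P)-S(P')|\le\tfrac32|P-P'|. \tag{5}$$

A vertical segment and a semicircle together advance by 4 and have length $4\kappa$, where $\kappa\ge h/2$. Thus, the first coordinate of $S(t,\zeta)$ differs from $t/\kappa$ by a bounded amount.

*Step 2: folding a slab.* Put $e:=d-m$ and $\Sigma:=\mathbb R^m\times[-1,1]^e$, with points $(x,\zeta)$. For $i=1,\dots,m$ in turn, and for each $j=1,\dots,e$, replace the pair $(x_i,\zeta_j)$ by

$$h^{i-1}S\big(x_i/h^{i-1},\,\zeta_j/h^{i-1}\big),$$

leaving the other coordinates unchanged. We have $|\zeta_j|\le h^{i-1}$ before this operation and $|\zeta_j|\le h^i$ after it. Since $h^{i-1}\ge1$, each of the $me$ operations satisfies (5).

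Dividing their composition by $h^m$, we obtain a map $T:\Sigma\to\Sigma$ with

$$\mu\min\{|P-P'|,1\}\le|T(P)-T(P')|\le(3/2)^{me}h^{-m}|P-P'|,\qquad\mu:=4^{-me}h^{-m}. \tag{6}$$

Moreover, $T(x,\zeta)-(x/B,0)$ is bounded, where $B:=h^m\kappa^e\ge2^{-e}h^d$. Since $\alpha d>m$, we can fix $h$ so large that $T$ is $\frac12$-Lipschitz and $\mu\ge B^{-\alpha}$.

*Step 3: iteration.* The continuous maps $G:\mathbb R^m\to\Sigma$ for which $G(y)-(y,0)$ is bounded form a complete metric space under the uniform distance. The map $G\mapsto T\circ G(B\,\cdot)$ is a contraction of this space. Its fixed point satisfies $F(y)=T(F(By))$.

Choose $L\ge2$ such that $|F(y)-F(z)|\ge|y-z|/2$ whenever $|y-z|\ge L$. If $0<|y-z|<L$, let $n$ be the least integer with $B^n|y-z|\ge L$. Then $|F(B^ny)-F(B^nz)|\ge1$, and $n$ applications of (6) give

$$|F(y)-F(z)|\ge\mu^n\ge B^{-n\alpha}\ge\big(|y-z|/(BL)\big)^\alpha .$$

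Hence a constant multiple of $F$ satisfies (4). □

**Theorem 3.1** *Let $\theta\in(0,1]$. There is a convex duality scheme with $\lfloor2m/\theta\rfloor+2$ multipliers, depending only on $m$ and $\theta$, such that the following hold for every problem satisfying Assumption $\mathcal G$ and every feasible $y$:*

(i) *If $p$ is $\theta$-calm at $y$, then there is a multiplier vector at $y$.*

(ii) *The duality gap at $y$ is zero if and only if $p$ is lower semicontinuous at $y$.*

(iii) *The function $w_y$ in (2) is a regular weak separation function satisfying Assumptions $\mathcal A$ and $\mathcal B$.*

*Proof* Let $d:=\lfloor2m/\theta\rfloor+1$ and $\alpha:=\theta/2$, so that $\alpha>m/d$. With $F$ from Lemma 3.1, use (3) with

$$\Phi:=(F,-|F|^2),\qquad\Pi:=\big(\mathbb R^d\times(0,\infty)\big)\cup\{0\}.$$

The function $b$ is finite, because $a(\cdot;\lambda,r)\le|\lambda|^2/(4r)$ for $r>0$. For $\pi_r:=(2rF(y),r)$ we get

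$$a(z;\pi_r)-a(y;\pi_r)=-r|F(z)-F(y)|^2\le-r\big(|z-y|^\theta+|z-y|^2\big). \tag{7}$$

(i) By $\theta$-calmness and Assumption $\mathcal G$, there is $r$ such that the right-hand side of (7) is at most $p(z)-p(y)$ for all $z$. Since $p$ is nondecreasing, taking the supremum in (3) yields (1) with $\delta=0$.

(ii) If $p$ is lower semicontinuous at $y$, the same argument gives (1) for every $\delta>0$, with $r$ depending on $\delta$. Conversely, the dual optimal value is a lower semicontinuous function of $y$ and a minorant of $p$. So $p$ is lower semicontinuous wherever the two agree.

(iii) The function $w_y(\cdot,\cdot;\pi)$ is nondecreasing and lower semicontinuous, and $w_y(1,0;\pi)=1$ on $\Pi_y$. By (7), $\Pi_y$ contains $\pi_r$ for all $r\ge0$. If $v\ge0$, then $w_y(u,v;\pi)\ge u$, with equality for $\pi=0$. If some $v_i<0$, then $w_y(u,v;\pi_r)\le u-rv_i^2\to-\infty$ as $r\to\infty$. These facts give Assumptions $\mathcal A$ and $\mathcal B$, and show that the positive level sets intersect in $\mathcal H$. □

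### 3.2 A Lower Bound for Calm Problems

We begin with a lemma of Sard type. Its borderline case $d=ms$ determines the exact number of multipliers. The argument is classical (compare [17, 20]), and we include it for completeness.

**Lemma 3.2** *Let $A\subset\mathbb R^d$ be arbitrary, $s>1$ and $d\le ms$. If $G:A\to\mathbb R^m$ satisfies $|G(\xi)-G(\xi')|\le C|\xi-\xi'|^s$ on $A$, then $G(A)$ is null.*

*Proof* The case $d=0$ is trivial. Otherwise, extend $G$ to the closure of $A$ and cut this set into countably many pieces. We may thus assume that $A$ is a compact subset of $[0,1]^d$.

Divide $[0,1]^d$ into $N^d$ equal closed cubes, and each of these into $n^d$ equal closed subcubes. Call a cube *full* if all its subcubes meet $A$. Below, the implied constants do not depend on $n$ or $N$.

In a full cube $Q$, any two points of $A$ are joined by a chain in $A$ of at most $n$ steps, each of length at most $2\sqrt d/(nN)$. Hence $G(A\cap Q)$ has diameter $O(n^{1-s}N^{-s})$. For any other cube, this diameter is $O(N^{-s})$.

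A cube that meets $A$ and is not full has a subcube contained in

$$\{\xi\mid0<\operatorname{dist}(\xi,A)\le\sqrt d/N\}.$$

The measure $\eta_N$ of this set tends to 0 as $N\to\infty$, and there are at most $\eta_N(nN)^d$ such cubes. Since $d\le ms$, the measure of $G(A)$ is $O\big(n^{(1-s)m}+\eta_Nn^d\big)$. Let first $N\to\infty$ and then $n\to\infty$. □

From now on, $Y:=[0,1]^m$. Given an arbitrary map $\Phi:Y\to\mathbb R^k$, a function $\psi:Y\to\mathbb R$ and $y\in Y$, put

$$\partial\psi(y):=\big\{\pi\in\mathbb R^k\mid\langle\pi,\Phi(z)-\Phi(y)\rangle\le\psi(z)-\psi(y),\ \forall z\in Y\big\}.$$

We write $N(y)$ for this set when $\psi=0$. It is a convex cone. The next lemma reduces every scheme to this linear setting.

**Lemma 3.3** *For every convex duality scheme with $k$ multipliers, there are maps $\Phi:Y\to\mathbb R^k$ and $\varphi:Y\to\mathbb R$ with the following property. If $p$ is finite on $Y$, then every multiplier vector at $y\in Y$ belongs to $\partial(p-\varphi)(y)$.*

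*Proof* Fix $z\in Y$. The concave function $a(z;\cdot)$ lies below the convex function $b(z;\cdot)$, and both are finite on the convex set $\Pi$. By Fenchel's duality theorem [22, Theorem 31.1], an affine function lies between them:

$$a(z;\pi)\le\langle\pi,\Phi(z)\rangle+\varphi(z)\le b(z;\pi),\qquad\forall\pi\in\Pi .$$

Now apply (1) with $\delta=0$. □

No regularity of $\Phi$, $\varphi$ or $\psi$ is assumed in what follows.

**Lemma 3.4** *Let $q:Y\to\mathbb R$ be nonconstant and attain its maximum at $y$. If $\partial(jq-\varphi)(y)\ne\varnothing$ for all integers $j\ge1$, then $N(y)\ne\{0\}$.*

*Proof* Take $\pi_j\in\partial(jq-\varphi)(y)$. At a point $z$ with $q(z)<q(y)$, we have $\langle\pi_j,\Phi(z)-\Phi(y)\rangle\to-\infty$, so $|\pi_j|\to\infty$. At every $z\in Y$, we have $\langle\pi_j,\Phi(z)-\Phi(y)\rangle\le\varphi(y)-\varphi(z)$. Hence any cluster point of $\pi_j/|\pi_j|$ belongs to $N(y)$. □

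For $y,z\in Y$ and $\theta\in(0,1]$, we write

$$q_y(z):=-\sum_{i=1}^m(y_i-z_i)_+^\theta .$$

The following lemma is the core of both lower bounds.

**Lemma 3.5** *Let $\theta\in(0,1]$ and $k\le2m/\theta+1$, and let $\Phi:Y\to\mathbb R^k$ and $\psi:Y\to\mathbb R$ be arbitrary. Let $S$ be the set of $y\in Y$ for which $N(y)\ne\{0\}$ and there are $\pi_y\in\mathbb R^k$ and $c_y>0$ with*

$$\psi(z)-\psi(y)-\langle\pi_y,\Phi(z)-\Phi(y)\rangle\ge-c_y\,q_y(z),\qquad\forall z\in Y. \tag{8}$$

*Then $S$ is null.*

*Proof* Adding an element of $N(y)$ to $\pi_y$ preserves (8). Since $N(y)$ contains a ray, we may assume that one coordinate of $\pi_y$ is an integer. Split $S$ into countably many sets, on each of which the index and the value of this coordinate are constant and $c_y\ge c$ for a fixed $c>0$. It suffices to treat one such set $S'$.

Let a prime on a vector denote deletion of that coordinate. For $y,z\in S'$, add (8) to the same inequality with $y$ and $z$ interchanged. The terms in $\psi$ cancel, and the deleted coordinate contributes nothing. We obtain

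$$\langle\pi_y'-\pi_z',\Phi'(y)-\Phi'(z)\rangle\ge c\sum_{i=1}^m|y_i-z_i|^\theta\ge c|y-z|^\theta .$$

Put $\Psi(y):=\pi_y'+\Phi'(y)\in\mathbb R^{k-1}$. Since $|\xi+\eta|^2\ge4\langle\xi,\eta\rangle$, we get

$$|\Psi(y)-\Psi(z)|^2\ge4c|y-z|^\theta .$$

Thus $\Psi$ is injective on $S'$, and its inverse satisfies the hypotheses of Lemma 3.2 with $s=2/\theta$ and $d=k-1$. Hence $S'$ is null. □

We test the schemes on the translates and multiples of a single problem.

**Example 3.1** For $y\in Y$ and an integer $j\ge1$, let $X=[-1,1]^m$ and

$$f(x)=j\sum_{i=1}^mx_i(1-x_i)^2,\qquad g_i(x)=y_i+\operatorname{sgn}(x_i)|x_i|^{1/\theta}.$$

If $g(x)\ge z$, then $x_i\ge-(y_i-z_i)_+^\theta$. Since $x_i(1-x_i)^2\ge4\min\{x_i,0\}$, it follows that

$$p(z)\ge-4j\sum_{i=1}^m(y_i-z_i)_+^\theta,\qquad\forall z\in\mathbb R^m.$$

For $z\in Y$, take $x_i=-(y_i-z_i)^\theta$ if $z_i<y_i$, and $x_i=1$ otherwise. This point is feasible for $(\mathrm P_z)$, and shows that $p(z)\le jq_y(z)$. Hence $p(y)=0$, $p$ is $\theta$-calm at $y$, and Assumption $\mathcal G$ holds.

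For $\theta=1$, the objective is a separable cubic and the constraints are linear. The data are polynomials whenever $1/\theta$ is an odd integer.

**Theorem 3.2** *Let $\theta\in(0,1]$, and consider a convex duality scheme with fewer than $\lfloor2m/\theta\rfloor+2$ multipliers. Then, for almost every $y\in Y$, there is $j$ such that the problem of Example 3.1 has no multiplier vector at $y$. Consequently, the number of multipliers in Theorem 3.1 is the least possible.*

*Proof* The number $k$ of multipliers satisfies $k\le2m/\theta+1$. Take $\Phi$ and $\varphi$ from Lemma 3.3. Suppose that $y\ne0$ and that a multiplier vector at $y$ exists for every $j$.

Since $p\le jq_y$ on $Y$, with equality at $y$, that vector belongs to $\partial(jq_y-\varphi)(y)$. Lemma 3.4 gives $N(y)\ne\{0\}$, and the case $j=1$ gives (8) with $\psi=-\varphi$. By Lemma 3.5, such points $y$ form a null set. □

**Remark 3.1** This proof uses only the conclusion of Lemma 3.3. So it applies to any dual that satisfies weak duality, has a feasible set independent of $y$, and has the objective $\pi_0+\langle\pi,\Phi(y)\rangle+\varphi(y)$, with $\pi\in\mathbb R^k$ and with $\Phi,\varphi$ independent of the problem. The feasible set may be built from the data in any way, with any number of auxiliary variables.

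**Remark 3.2** The roughness of the construction in Sect. 3.1 is unavoidable. Let $\pi$ be a multiplier vector for Example 3.1 at an interior point $y$ of $Y$. Then $a(z;\pi)-a(y;\pi)\le q_y(z)$ on $Y$, so $a(\cdot;\pi)$ is not differentiable at $y$. Therefore, no scheme of the form (3) with differentiable or locally Lipschitz $\Phi$ has property (i) of Theorem 3.1, however large $k$ is.

### 3.3 Attainment for Almost Every Right-Hand Side

In Example 3.1, the right-hand side lies at a kink of $p$. One might expect fewer multipliers to suffice if each problem is allowed a null set of exceptional right-hand sides. We now show that this is not so.

**Theorem 3.3** *The following assertions hold:*

(i) *There is a convex duality scheme with $2m+2$ multipliers for which every problem satisfying Assumption $\mathcal G$ has a multiplier vector at almost every feasible $y$.*

(ii) *For every convex duality scheme with $k\le2m+1$ multipliers, there is a nondecreasing $f\in C^1(Y)$ such that the problem*

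$$\min f(x),\quad\text{s.t.}\quad x\in Y,\quad x\ge y \tag{9}$$

*has no multiplier vector at any $y$ in a subset of $Y$ of positive measure.*

*Proof* (i) By Theorem 3.1 with $\theta=1$, it suffices to show that $p$ is 1-calm at almost every feasible $y$. This is an observation of Clarke [9]. Being nondecreasing, $p$ is measurable. On each line parallel to $\mathbf 1$, it has a finite derivative at almost every point where it is finite. By Fubini's theorem, $p(y)-p(y-t\mathbf 1)=O(t)$ as $t\downarrow0$ for almost every feasible $y$. Finally, $p(z)\ge p(y-|z-y|\mathbf 1)$.

(ii) The perturbation function of (9) equals $f$ on $Y$. Suppose, to the contrary, that for every nondecreasing $f\in C^1(Y)$ there is a multiplier vector at almost every $y\in Y$. Take $\Phi$ and $\varphi$ from Lemma 3.3, and put

$$\ell(z):=\sum_{i=1}^mz_i,\qquad\psi:=\ell-\varphi,\qquad\varepsilon:=\frac1{20m},\qquad Y_0:=\{y\in Y\mid y_1\ge\tfrac12\}.$$

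We shall prove that $Y_0$ is null, which is absurd.

*Step 1: nonzero normals.* Apply the supposition to $f=jq$ for $j=1,2,\dots$, where $q(z):=-(\frac12-z_1)_+^2$. By Lemmas 3.3 and 3.4, $N(y)\ne\{0\}$ for almost every $y\in Y_0$.

*Step 2: a uniform bound on multiplier vectors.* Let $e_1,e_2,\dots$ enumerate the functions

$$cz_i,\qquad c\,2^{-(1+\varepsilon/2)j}\cos(2^jz_i),\qquad c\,2^{-(1+\varepsilon/2)j}\sin(2^jz_i)\qquad(1\le i\le m,\ j\ge0),$$

where $c>0$ is so small that $\sum_n\sup|\nabla e_n|\le1$. Give $\Omega:=\{-1,1\}^{\mathbb N}$ the uniform product probability. For every $\sigma\in\Omega$, the function $f_\sigma:=\ell+\sum_n\sigma_ne_n$ is nondecreasing and $C^1$.

A vector $\pi\in\Pi$ is a multiplier vector for $f_\sigma$ at $y\in Y$ if and only if

$$a(y;\pi)+f_\sigma(x)-b(x;\pi)\ge f_\sigma(y),\qquad\forall x\in Y .$$

By Definition 2.2(iii), this condition defines a closed subset of the $\sigma$-compact space $\Omega\times Y\times\Pi$. Hence the set $Z_M$ of pairs $(\sigma,y)$ admitting a multiplier vector of norm at most $M$ is a Borel set. For the same reason, the exceptional set in (ii) is a Borel set for each $f$.

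By Fubini's theorem, for almost every $y$ there is $M$ such that $\{\sigma\mid(\sigma,y)\in Z_M\}$ has probability greater than $\frac34$. Fix such $y$ and $M$, an index $n$ and a sign $s\in\{-1,1\}$. Let $\hat\sigma$ be obtained from $\sigma$ by reversing every sign except the $n$th. This involution preserves the probability and the event $\{\sigma_n=s\}$, which has probability $\frac12$. So there is $\sigma$ with $\sigma_n=s$ for which both $(\sigma,y)$ and $(\hat\sigma,y)$ belong to $Z_M$.

Since $(f_\sigma+f_{\hat\sigma})/2=\ell+se_n$, the mean of the two multiplier vectors lies in $\partial(\psi+se_n)(y)$ and has norm at most $M$. The bound does not depend on $n$ or $s$, so we may take countable convex combinations. We conclude that

$$\partial\Big(\psi+\sum_nt_ne_n\Big)(y)\ne\varnothing\qquad\text{whenever}\quad\sum_n|t_n|\le1. \tag{10}$$

*Step 3: a pointwise estimate.* Fix $y\in Y_0$ for which (10) holds and $N(y)$ contains some $\nu\ne0$. Choose $l$ with $\nu_l\ne0$. For $z\in Y$, write

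$$\Delta:=\Phi(z)-\Phi(y),\qquad D(\pi,z):=\psi(z)-\psi(y)-\langle\pi,\Delta\rangle .$$

For small $c_1>0$, the addition formula for the cosine shows that

$$z\mapsto c_1\sum_{i,j}2^{-(1+\varepsilon)j}\cos\big(2^j(z_i-y_i)\big)$$

has the form $\sum_nt_ne_n$ with $\sum_n|t_n|\le1$. By (10), there is $\pi^0$ such that

$$D(\pi^0,z)\ge c_1\sum_{i,j}2^{-(1+\varepsilon)j}\big[1-\cos\big(2^j(z_i-y_i)\big)\big]\ge c_2|z-y|^{1+\varepsilon},\qquad\forall z\in Y,$$

with $c_2>0$. For the last inequality, when $z\ne y$, keep only the term in which $|z_i-y_i|$ is largest and $1\le2^j|z_i-y_i|<2$.

Next, (10) provides $\pi^{i,\pm}\in\partial(\psi\pm cz_i)(y)$ for $i=1,\dots,m$. Put $\pi^i:=(\pi^{i,+}+\pi^{i,-})/2$ and $\tau^i:=(\pi^{i,+}-\pi^{i,-})/2$. The two defining inequalities say that

$$D(\pi^i,z)\ge\big|c(z_i-y_i)-\langle\tau^i,\Delta\rangle\big|.$$

Choose $t\ge1$ so that the $l$th coordinate of

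$$\pi_y:=\frac{\pi^0+\dots+\pi^m}{m+1}+t\nu$$

is an integer, and put $D_y(z):=D(\pi_y,z)$. Since $\langle\nu,\Delta\rangle\le0$, there is $C$, depending on $y$, such that

$$|z-y|^{1+\varepsilon}+|\langle\nu,\Delta\rangle|+\sum_{i=1}^m\big|c(z_i-y_i)-\langle\tau^i,\Delta\rangle\big|\le C\,D_y(z),\qquad\forall z\in Y. \tag{11}$$

After subtracting a multiple of $\nu$ from each $\tau^i$ and enlarging $C$, we may assume that every $\tau^i$ has $l$th coordinate zero.

If all the $\tau^i$ vanish, then (11) implies (8) with $\theta=1$. By Lemma 3.5, the points $y$ of this kind form a null set. At each remaining point, there are a unit vector $\tau_y$ with $l$th coordinate zero and a constant $C$ such that

$$|z-y|^{1+\varepsilon}\le C\,D_y(z),\qquad|\langle\tau_y,\Phi(z)-\Phi(y)\rangle|\le C\big(D_y(z)+|z-y|\big),\qquad\forall z\in Y. \tag{12}$$

*Step 4: the remaining points form a null set.* By (12), $\Phi$ hardly moves in the direction $\tau_y$. We show that the resulting saving in dimension outweighs the loss of $\varepsilon$ in the exponent.

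Split the remaining points into countably many sets, on each of which $l$, the $l$th coordinate of $\pi_y$ and the constant $C$ in (12) are fixed, and $|\pi_y|+|\Phi(y)|\le C$. Let $S$ be one of these sets. Put $d:=k-1$, so that $1\le d\le2m$. As before, a prime denotes deletion of the $l$th coordinate, and $\Psi(y):=\pi_y'+\Phi'(y)\in\mathbb R^d$. For $y,z\in S$, we have

$$E(y,z):=D_y(z)+D_z(y)=\langle\pi_y'-\pi_z',\Phi'(y)-\Phi'(z)\rangle\ge0 .$$

Expanding $|\Psi(y)-\Psi(z)|^2$, we obtain

$$E(y,z)\le|\Psi(y)-\Psi(z)|^2,\qquad|\pi_y'-\pi_z'|\le|\Psi(y)-\Psi(z)|. \tag{13}$$

Let $0<\rho<1$. The implied constants below depend only on $m$ and $C$. Since $\Psi(S)$ is bounded, $S$ splits into $O(\rho^{-d})$ nonempty groups whose images under $\Psi$ have diameter at most $\rho$. Fix a group and a point $y_0$ in it. Let $\tau:=\tau_{y_0}'$, and let $P$ be the orthogonal projection of $\mathbb R^d$ onto $\tau^\perp$.

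For $y$ in this group, (12) and (13) give $D_{y_0}(y)\le\rho^2$ and $|y-y_0|=O(\rho^{2/(1+\varepsilon)})=O(\rho^{3/2})$. Hence

$$|\langle\tau,\Phi'(y)-\Phi'(y_0)\rangle|=O(\rho^{3/2}).$$

For $y,z$ in the group, split the inner product $E(y,z)$ into its components along $\tau^\perp$ and $\tau$. Since $|\pi_y'-\pi_z'|\le\rho$, we get

$$E(y,z)\le\tfrac14|P\Psi(y)-P\Psi(z)|^2+O(\rho^{5/2}). \tag{14}$$

The image of the group under $P\Psi$ has diameter at most $\rho$ and lies in a space of dimension $d-1$. So the group splits into $O(\rho^{-(d-1)/4})$ parts whose images under $P\Psi$ have diameter at most $\rho^{5/4}$. By (12) and (14), each part has diameter $O(\rho^{5/(2+2\varepsilon)})$ in $\mathbb R^m$. Therefore, the outer measure of $S$ is $O(\rho^\beta)$, where

$$\beta=\frac{5m}{2(1+\varepsilon)}-d-\frac{d-1}4\ \ge\ \frac{5m(1-\varepsilon)}2-\frac{5m}2+\frac14=\frac18 .$$

Letting $\rho\downarrow0$ shows that $S$ is null. Thus $Y_0$ is null, and this contradiction proves (ii). □

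### 3.4 Consequences

For polynomial problems of bounded degree, neither a calmness hypothesis nor an exceptional set is needed.

**Corollary 3.1** *Given $m$, $n$ and $r$, there is a convex duality scheme for which every problem on $X=[-1,1]^n$ with polynomial data of degree at most $r$ has a multiplier vector at every feasible $y$. For $n=m$, no convex duality scheme has this property for all degrees at once.*

*Proof* Assumption $\mathcal G$ holds by compactness. For feasible $y$, the function $t\mapsto p(y)-p(y-t\mathbf 1)$, $t>0$, is semialgebraic, and it tends to 0 as $t\downarrow0$, again by compactness.

Apply quantifier elimination [23], with $y$ and the coefficients of the data as parameters. It shows that the graph of this function lies in the zero set of a nonzero polynomial of degree at most $D=D(m,n,r)$. By its Puiseux expansion, the function is $O(t^{1/D})$. Hence $p$ is $(1/D)$-calm at $y$, and Theorem 3.1 applies.

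For the second assertion, use Theorem 3.2 with $1/\theta$ a sufficiently large odd integer. □

The same number answers a question on the representation of functions.

**Corollary 3.2** *Let $\theta\in(0,1]$ and $k=\lfloor2m/\theta\rfloor+2$. There is a continuous map $\Phi:Y\to\mathbb R^k$ such that every $\theta$-Hölder function on $Y$ equals $\chi\circ\Phi$ for some convex Lipschitz function $\chi:\mathbb R^k\to\mathbb R$. No map into a space of lower dimension, continuous or not, has this property.*

*Proof* Take $\Phi$ from the proof of Theorem 3.1. If $q$ has Hölder constant $r$, put

$$\chi(\xi):=\sup_{y\in Y}\big[q(y)+\langle(2rF(y),r),\,\xi-\Phi(y)\rangle\big].$$

This function is convex and Lipschitz, and (7) gives $\chi\circ\Phi=q$.

Conversely, suppose that some $\Phi$ has the stated property. For $y\in Y\setminus\{0\}$, write $q_y=\chi\circ\Phi$. A subgradient of $\chi$ at $\Phi(y)$ is a nonzero element of $N(y)$ and satisfies (8) with $\psi=0$. By Lemma 3.5, the dimension exceeds $2m/\theta+1$. □

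Finally, some restriction such as $\theta$-calmness or an exceptional null set cannot be avoided. This remains true for a single right-hand side, without convexity of the dual.

**Proposition 3.1** *Let $\Pi$ be a $\sigma$-compact metric space, and let $w:\mathbb R^{1+m}\times\Pi\to\mathbb R$ be lower semicontinuous and satisfy Assumption $\mathcal A$. Then there is a feasible convex problem $(\mathrm P_0)$ on $X=[0,1]$, with $C^\infty$ data, such that $\inf_xL_w(x,\pi)<p(0)$ for all $\pi\in\Pi$ and all $\bar x\in X$.*

*Proof* Write $\Pi=\bigcup_{j\ge1}K_j$ with $K_j$ compact. Assumption $\mathcal A$ gives $w(c+1/j,0;\pi)\ge c+1/j$. By lower semicontinuity and compactness, there is $\delta_j>0$ such that

$$w(c+1/j,-t\mathbf 1;\pi)>c,\qquad\forall c\in[-1,0],\ \forall t\in[0,\delta_j],\ \forall\pi\in K_j.$$

Let $\omega$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and is positive elsewhere. Put $\gamma(x):=\sum_{i\ge1}c_i\,\omega\big(x-1/(i+1)\big)$, where the numbers $c_i>0$ satisfy $\omega(1)\sum_{i\ge j}c_i\le\delta_j$ for all $j$. Then $\gamma$ is convex and $C^\infty$, $\gamma(0)=0$, $\gamma>0$ on $(0,1]$, and $\gamma(1/j)\le\delta_j$.

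Take $f(x)=-x$ and $g=-\gamma\mathbf 1$. The only feasible point is 0, so $p(0)=0$. For $\pi\in K_j$, the displayed inequality with $c=f(\bar x)$ gives $L_w(1/j,\pi)<0$. □

## 4 Conclusions

Nonlinear separation in the image space can give dual solutions for nonconvex problems while the dual remains a finite-dimensional convex program whose feasible set does not depend on the right-hand side. Within the schemes of Definition 2.2, and under Assumption $\mathcal G$, we have determined the cost. Attainment for every problem at almost every feasible right-hand side takes exactly $2m+2$ multipliers, twice as many as the quadratic augmented Lagrangian has. Attainment at every $\theta$-calm right-hand side takes exactly $\lfloor2m/\theta\rfloor+2$.

The optimal schemes use nowhere differentiable maps, and we make no claim about the cost of evaluating their dual functions. It would be useful to know whether finitely many folding steps give effective cuts in decomposition methods. The least number of multipliers for convex problems that fail the Slater condition is also left open, since our test problems are nonconvex.
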